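\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Near}{\operatorname{Near}}

\begin{document}

\title{Testing Stable Nash Equilibria of the Gale-Shapley Game\\ in Subquartic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n$ men and $n$ women with true preferences $P$ submit complete lists $Q$ to the men-proposing Gale-Shapley algorithm. We call a woman's change of list \emph{safe} if, judged by $P$, it improves her partner and produces a stable matching. The strategy $Q$ is a $P$-stable Nash equilibrium if no woman has a safe change. Gupta, Iwama and Miyazaki showed how to test this in $O(n^4)$ time. We give a deterministic combinatorial algorithm that takes $O(n^{10/3}\log^{2/3}n)$ time for arbitrary $P$ and $Q$, and $O(n^3\log n)$ time if the men are truthful. Within the same bounds it lists every partner that each woman can obtain safely. Under the combinatorial $k$-clique hypothesis, no combinatorial algorithm improves the exponent $10/3$ for this listing problem, or the exponent $3$ for the equilibrium test with truthful men.
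\end{abstract}

\section{Introduction}

In the \emph{stable marriage problem} of Gale and Shapley \cite{GS62}, each of $n$ men and $n$ women ranks the members of the other side. We must pair them so that no man and woman would both rather have each other than their assigned partners. The men-proposing Gale-Shapley algorithm (GS-M) does this in $O(n^2)$ time, but it sees only the lists that the participants choose to submit. It therefore defines a game. A man never gains by lying on his own \cite{DF81}. A woman sometimes does, even when she must rank every man, and Teo, Sethuraman and Tan \cite{TST01} showed how to find her best list in polynomial time.

A lie may, however, lead to a matching that is unstable for the true preferences, and a gain of this kind is unlikely to last. For this reason Gupta, Iwama and Miyazaki \cite{GIM15,GIM16} keep the true strategy $P$ separate from the stated strategy $Q$, and count only those manipulations whose outcome is stable for $P$. If no woman has a profitable manipulation of this kind, they call $Q$ a \emph{$P$-stable Nash equilibrium}.

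Figure~\ref{fig:ex} gives a small example. On $Q$, GS-M returns $\{(1,a),(2,b),(3,c)\}$, so $a$ is the only woman without her true first choice. She gets him by submitting $(2,3,1)$, which yields $\{(1,b),(2,a),(3,c)\}$, and every other list that gives her man $2$ yields the same matching. Since $(2,b)$ blocks this matching in $P$, the strategy $Q$ is a $P$-stable Nash equilibrium. Had the stated list of $b$ been her true one, the same manipulation would have been safe.

\begin{figure}[ht]
\[
\begin{array}{|c|c||c|c|c|}
\hline
\text{Man} & P=Q & \text{Woman} & P & Q\\ \hline
1 & a\ \ b\ \ c & a & 2\ \ 1\ \ 3 & 2\ \ 1\ \ 3\\
2 & b\ \ a\ \ c & b & 2\ \ 1\ \ 3 & 1\ \ 2\ \ 3\\
3 & a\ \ c\ \ b & c & 3\ \ 1\ \ 2 & 3\ \ 1\ \ 2\\ \hline
\end{array}
\]
\caption{Woman $a$ can improve her partner, but not safely.}
\label{fig:ex}
\end{figure}

The main theorem of \cite{GIM15} is that $P$-stable Nash equilibria can be recognized in $O(n^4)$ time, and we know of no better published bound. It rests on the fact that the partner obtained by the manipulator determines the whole matching, so that there are at most $n^2$ matchings to examine. Each of them costs $O(n^2)$ time twice: once to compute it by GS-M, and once to check it for blocking pairs. A faster algorithm has to reduce both costs, although checking the stability of a single matching already requires $\Omega(n^2)$ queries to the lists \cite{GNOR}.

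\paragraph{Our Contributions:}
As in \cite{GIM15}, all lists are strict and complete, and only women deviate. We study the equilibrium test together with the problem of listing all pairs $(w,m)$ such that $w$ can obtain $m$ safely. The algorithm of \cite{GIM15} also solves the listing problem in $O(n^4)$ time if it is not stopped at its first success. Our main result (Theorem~\ref{thm:main}) is a deterministic algorithm that solves both problems in time
\[
O(n^{10/3}\log^{2/3}n)\ \text{ for arbitrary $P$ and $Q$},\qquad
O(n^{3}\log n)\ \text{ if the men are truthful}.
\]
In the second case the women's stated lists are still arbitrary.

The algorithm has two stages. The first computes all matchings that one woman can bring about in $O(n^2\log n)$ total time, compared with $O(n^3)$ in \cite{GIM15}. We show that these matchings lie on a tree with at most $n^2+1$ nodes, in which adjacent nodes differ by one rejection. With truthful men, stability can be checked while we walk through the tree. In general we need a second stage, which checks the matchings of one woman together in $O(n^{7/3}\log^{2/3}n)$ time. It uses a small set of persons whose partners in a stable matching approximately determine the partners of everyone else.

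We then prove conditional lower bounds (Theorems~\ref{thm:tri} and~\ref{thm:clique}). The \emph{combinatorial $k$-clique hypothesis} says that for no $k\ge3$ and $\varepsilon>0$ can a combinatorial algorithm detect a $k$-clique in an $N$-vertex graph in $O(N^{k-\varepsilon})$ time; see \cite{AFS}. Here ``combinatorial'' has its usual informal meaning, which excludes fast matrix multiplication and includes all algorithms and reductions in this paper. Under this hypothesis, the exponent $3$ is optimal among combinatorial algorithms for both problems with truthful men, and the exponent $10/3$ is optimal among them for the general listing problem. For the yes/no test with untruthful men, we leave a gap between $3$ and $10/3$.

\paragraph{Related Work:}
The closest work is \cite{GIM15} and its conference version \cite{GIM16}, which uses the name \emph{total stability}. For a woman who deviates from the true profile, Vaish and Garg \cite{VG17} proved that an optimal manipulation preserves stability and needs to promote only one man. Shen, Deng and Tang \cite{SDT} study stable manipulations by coalitions of women. When $Q\ne P$, an optimal manipulation need not be safe, as Figure~\ref{fig:ex} shows.

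Our first stage builds on the suitor graph of Kobayashi and Matsui \cite{KM10}, which tells whether a given matching can be made the outcome of GS-M. Lemma~\ref{lem:reach} extends their criterion to unfinished executions. A similar acyclicity certificate is used for rotor walks by Friedrich and Levine \cite{FL13}. Lemma~\ref{lem:outcome} contains the uniqueness lemma of \cite{GIM15}, and the known fact that a woman needs to choose only her top two men \cite{HUV22}. Gonczarowski and Thomas \cite{GT} study how much information is needed to describe the effect of one agent's list. Our tree is close in spirit to their analysis of deferred acceptance by undoing rejections. We traverse it by reverse search \cite{AF96}.

The second stage uses a hitting set to separate near cases from far ones, a device familiar from shortest path algorithms. The lower bounds encode acyclic digraphs in preference lists, an idea that goes back to Irving and Leather \cite{IL86}. Conditional lower bounds for stable matching with succinctly described preferences appear in \cite{KMPS}.

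\section{Preliminaries}

Let $M$ and $W$ be the sets of men and women, with $|M|=|W|=n\ge2$. A \emph{strategy} $Q$ assigns to each person $a$ a strict ordering $Q(a)$ of the whole other side. All matchings are perfect, and $\nu[a]$ is the partner of $a$ in $\nu$. A man and a woman form a \emph{$Q$-blocking pair} for $\nu$ if, according to $Q$, each prefers the other to his or her partner. A matching without such a pair is \emph{$Q$-stable}. The output of GS-M on $Q$ is the $Q$-stable matching $\mu_Q$. Running times refer to a RAM with $O(\log n)$-bit words.

We are given a true strategy $P$ and a stated strategy $Q$. The men are \emph{truthful} if $P(x)=Q(x)$ for all $x\in M$. Write $(Q(-w),\Lambda)$ for the strategy obtained from $Q$ by replacing the list of $w$ with $\Lambda$. The matchings $\mu_{(Q(-w),\Lambda)}$, as $\Lambda$ varies, are the \emph{outcomes for $w$}. A pair $(w,m)\in W\times M$ is \emph{safe} if $w$ prefers $m$ to $\mu_Q[w]$ in $P(w)$ and some $P$-stable outcome for $w$ matches her with $m$. Thus $Q$ is a \emph{$P$-stable Nash equilibrium} exactly when there is no safe pair.

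\begin{description}
\item[Problem 1 (testing):] Given $P$ and $Q$, decide whether a safe pair exists.
\item[Problem 2 (listing):] Given $P$ and $Q$, output all safe pairs.
\end{description}

We use three known results. A \emph{stable pair} of a strategy is a pair that belongs to at least one of its stable matchings; its members are \emph{stable partners} of each other.

\begin{fact}[Gusfield \cite{G87}]\label{f:pairs}
All stable pairs can be found in $O(n^2)$ time.
\end{fact}

\begin{fact}[{see \cite[Section 1.3]{GI89}}]\label{f:opp}
Let $a$ and $b$ be stable partners and let $\nu$ be a stable matching. If $b$ prefers $\nu[b]$ to $a$, then $a$ prefers $b$ to $\nu[a]$.
\end{fact}

\begin{fact}[Sleator and Tarjan \cite{ST83}]\label{f:link}
A rooted forest on $n$ vertices can be maintained so that each of the following takes $O(\log n)$ time: finding the root above a vertex, cutting a vertex from its parent, and making a root the child of a vertex in another tree.
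\end{fact}

\section{Listing the outcomes for one woman}

In this section all preferences refer to the stated lists. We prove the following.

\begin{theorem}\label{thm:list}
Given $Q$ and $w\in W$, Algorithm~\ref{alg:list} finds all outcomes $\nu_1,\dots,\nu_k$ for $w$, each with a list that produces it, in $O(n^2\log n)$ time. The men $\nu_j[w]$ are distinct, so $k\le n$. Moreover, for every pair $(x,v)\in M\times W$, the set $\{j : \nu_j[x]=v\}$ is a union of at most two intervals.
\end{theorem}

We describe executions by their rejections. A \emph{state} is a set $S\subseteq M\times W$ such that, for each man $x$, the women $v$ with $(x,v)\in S$ form a prefix of $Q(x)$. These women have \emph{rejected} $x$. The next woman on his list \emph{holds} $x$; if there is none, he is \emph{exhausted}. The \emph{suitors} of a woman are the men whom she holds or has rejected. A suitor remains a suitor when the state grows. For a matching $\nu$, the state in which each woman holds just her partner is
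\[
S(\nu)=\{(x,v) : x \text{ prefers } v \text{ to } \nu[x]\}.
\]

Let $F$ be $\emptyset$ or $\{w\}$. In the \emph{process $(Q,F)$}, a pair $(x,v)$ is \emph{enabled} at $S$ if $v$ holds $x$, and either $v\in F$ or $v$ has a suitor whom she prefers to $x$. A \emph{move} adds an enabled pair to the state. A state is \emph{reachable} if it is obtained from the empty state by moves. It is \emph{consistent} if every woman $v\notin F$ who has a suitor holds her best suitor. Reachable states are consistent, because such a woman rejects a man only when she has a better suitor. Our first lemma is the standard argument that the order of moves does not matter.

\begin{lemma}\label{lem:order}
If $S$ is reachable and $T$ is a state at which no pair of $S$ is enabled, then $S\subseteq T$.
\end{lemma}

\begin{proof}
Otherwise, in a sequence of moves that builds $S$, let $(x,v)$ be the first pair outside $T$. It was enabled at some state $S'\subseteq T$. In $T$, the woman $v$ still holds $x$ and has all the suitors she had in $S'$. Hence $(x,v)$ is enabled at $T$, a contradiction.
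\end{proof}

So each process has exactly one reachable state with no enabled pair. The rejections made by GS-M are moves of $(Q,\emptyset)$, so for this process that state is $S(\mu_Q)$. Conversely, if $S(\nu)$ is reachable in $(Q,\emptyset)$, then by consistency no pair is enabled at it. Therefore
\begin{equation}\label{eq:gs}
\nu=\mu_Q \iff S(\nu) \text{ is reachable in } (Q,\emptyset).
\end{equation}

Next we recognize reachable states without running the process. If $v\notin F$ has rejected someone in $S$, let $b(v)$ be the best man she has rejected. Define a digraph $H(S)$ on $M$ as follows. Each such $v$ who holds \emph{exactly one} man $x$ whom she prefers to $b(v)$ contributes the arc $x\to b(v)$. There are no other arcs, so every out-degree is at most one.

\begin{lemma}\label{lem:reach}
A state $S$ is reachable if and only if it is consistent and $H(S)$ is acyclic.
\end{lemma}

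\begin{proof}
Let $S$ be reachable, and hence consistent, and fix a sequence of moves that builds it. Suppose that $H(S)$ has a cycle, whose arcs $x_i\to x_{i+1}$ are contributed by women $v_i$ (indices are cyclic). The only suitor in $S$ whom $v_i$ prefers to $x_{i+1}$ is $x_i$. So the move $(x_{i+1},v_i)$ comes after $x_i$ becomes her suitor. As she holds $x_i$ in $S$, this is after all rejections of $x_i$, including $(x_i,v_{i-1})$. These precedence relations form a cycle, which is impossible.

Conversely, let $S$ be consistent but not reachable, and let $T$ be a maximal reachable subset of $S$. Let $X\neq\emptyset$ be the set of men who occur in $S\setminus T$. If $x\in X$, then some woman $v$ holds $x$ in $T$, and $(x,v)\in S$. By maximality this pair is not enabled at $T$. Thus $v\notin F$, and $x$ is her best suitor in $T$. In particular, the set $V$ of these women has size $|X|$.

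Take such $x$ and $v$. A suitor of $v$ in $S$ whom she prefers to $x$ is not her suitor in $T$, so he belongs to $X$. Since $v$ has rejected $x$ in $S$, the man $b(v)$ of the state $S$ exists and is at least as good as $x$. Hence $b(v)\in X$. Let $A_v$ be the set of men whom $v$ holds in $S$ and prefers to $b(v)$. Then $A_v\subseteq X$, and $A_v\ne\emptyset$ by consistency. The $|X|$ sets $A_v$, $v\in V$, are disjoint, so they are singletons and cover $X$. Thus every man of $X$ has an arc into $X$, and $H(S)$ has a cycle.
\end{proof}

From now on the process is $(Q,\{w\})$, in which $w$ may reject anyone. Call a state \emph{full} if every woman other than $w$ holds a man. This accounts for $n-1$ men, so a full reachable state $S$ is of exactly one of three types:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $w$ holds one man, and $S=S(\nu)$ for a matching $\nu$;
\item one woman other than $w$ holds two men;
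\item one man is exhausted.
\end{enumerate}
In type (i) only $(\nu[w],w)$ is enabled. In type (ii) only the rejection of the worse of the two men is enabled. In both cases call the enabled pair the \emph{label} $e(S)$. The state $S\cup\{e(S)\}$ is again full and reachable, and we call it the \emph{parent} of $S$. In type (iii) no pair is enabled.

\begin{lemma}\label{lem:tree}
The full reachable states form a rooted tree $\T$ in which no label occurs twice. In particular, $\T$ has at most $n^2+1$ nodes. For every pair $e\in M\times W$, the nodes that do not contain $e$ form a possibly empty interval in any preorder of $\T$.
\end{lemma}

\begin{proof}
Every move of $(Q,\emptyset)$ is a move of $(Q,\{w\})$, so $S(\mu_Q)$ is a node. Following parents from any node, we arrive at the unique reachable state $S^*$ with no enabled pair. This is the root. If $e(S)=e(T)$, then the only pair enabled at $T$ is not in $S$. Lemma~\ref{lem:order} gives $S\subseteq T$, and $S=T$ by symmetry.

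A node is obtained from $S^*$ by deleting the labels on its path to the root, including its own. So if $e\notin S^*$, then no node contains $e$. If $e\in S^*$, the nodes without $e$ are those in the subtree of the node labelled $e$, if there is such a node, and there are none otherwise.
\end{proof}

For a node $S$, we view $H(S)$ as a rooted forest with arcs pointing towards the roots. If $S=S(\nu)$, then $\nu[w]$ is a root, because $w$ contributes no arc.

\begin{lemma}\label{lem:outcome}
Let $\nu$ be a matching, let $m=\nu[w]$, and let $Z$ be the set of men rejected by $w$ in $S(\nu)$. Then $\nu$ is an outcome for $w$ if and only if $S(\nu)$ is a node of $\T$ and
\begin{equation}\label{eq:test}
Z=\emptyset,\quad\text{or some $x\in Z$ has a root other than $m$ in $H(S(\nu))$.}
\end{equation}
In that case $\nu$ is produced by every list beginning with $m,x$ (by every list, if $Z=\emptyset$). Different outcomes give $w$ different partners.
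\end{lemma}

\begin{proof}
Let $Q'=(Q(-w),\Lambda)$. Every move of $(Q',\emptyset)$ is a move of $(Q,\{w\})$, so $S(\mu_{Q'})$ is a node. Its label is $(\mu_{Q'}[w],w)$, and the last assertion follows from Lemma~\ref{lem:tree}.

Now let $S(\nu)$ be a node. By \eqref{eq:gs} and Lemma~\ref{lem:reach}, $\nu=\mu_{Q'}$ if and only if, in the process $(Q',\emptyset)$, the state $S(\nu)$ is consistent and has an acyclic digraph. The two processes differ only at $w$. If $Z=\emptyset$, both conditions hold. Otherwise, let $x$ be the first member of $Z$ in $\Lambda$. Consistency then means that $m$ precedes $x$ in $\Lambda$. When it holds, the digraph is $H(S(\nu))$ with the extra arc $m\to x$, and this is acyclic exactly when the root of $x$ is not $m$. The lemma follows.
\end{proof}

\begin{algorithm}[ht]
\KwIn{A strategy $Q$ and a woman $w$.}
\KwOut{All outcomes for $w$, each with a list that produces it.}
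Compute the root $S^*$ and call $\mathbf{Visit}(S^*)$\;
\BlankLine
Procedure $\mathbf{Visit}(S)$:\\
\If{$S=S(\nu)$ is of type \textup{(i)} and \eqref{eq:test} holds}{
output $\nu$ and the list given by Lemma~\ref{lem:outcome}\;}
\ForEach{man $x$ who is exhausted, held by $w$, or held together with another man}{
\If{$x$ has been rejected}{
let $u$ be the last woman in $Q(x)$ who has rejected him\;
\lIf{$S\setminus\{(x,u)\}$ is reachable}{$\mathbf{Visit}(S\setminus\{(x,u)\})$}}}
\caption{Listing the outcomes for $w$}
\label{alg:list}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
A child of $S$ has the form $S\setminus\{(x,u)\}$. For this to be a state, $u$ must be the last woman who has rejected $x$. It is then full if and only if $x$ is not the only man held by a woman other than $w$. So the loop considers every child, and it considers at most two states, all of them full. Conversely, if one of these states is reachable, then by Lemma~\ref{lem:order} some pair of $S$ is enabled at it. That pair can only be $(x,u)$, so the state is a child of $S$. Hence the algorithm visits $\T$ in preorder, and by Lemma~\ref{lem:outcome} its output is correct.

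We have $\nu[x]=v$ if and only if $(x,v)\notin S(\nu)$ and $(x,v')\in S(\nu)$, where $v'$ immediately precedes $v$ in $Q(x)$. (The second condition is dropped if $v$ is first.) By Lemma~\ref{lem:tree}, these conditions define a difference of two intervals of the preorder, which is a union of at most two intervals. This remains true on the subsequence of nodes that are output.

It remains to bound the time. We find $S^*$ in $O(n^2)$ time by running GS-M with $w$ rejecting every proposal. During the search we store the position of each man in his list, the men held by each woman, and the one or two men that qualify for the loop. For each woman $v$ we keep the men she has rejected in a balanced search tree ordered by $Q(v)$. We keep $H(S)$ as in Fact~\ref{f:link}. Initialization takes $O(n^2\log n)$ time.

Deleting $(x,u)$ affects only $u$ and the woman, if any, who held $x$. Each of them holds at most two men, so in $O(\log n)$ time we update their data, check consistency at both, and determine their new arcs. We cut their old arcs and insert the new ones one at a time. Just before an arc $y\to y'$ is inserted, $y$ is a root, and the arc would close a cycle exactly when the root of $y'$ is $y$. Thus Lemma~\ref{lem:reach} decides reachability in $O(\log n)$ time. When the test fails or the recursive call returns, we undo the changes at the same cost.

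There are $O(n^2)$ such tests. At each of the at most $n$ nodes of type (i), we spend a further $O(n\log n)$ time on \eqref{eq:test} and the output. The total is $O(n^2\log n)$.
\end{proof}

\section{Algorithm for Testing $P$-Stable Nash Equilibria}

We now have to select the $P$-stable matchings among $\nu_1,\dots,\nu_k$. In this section, preferences, blocking pairs and stable pairs refer to $P$. We write $\rk_a(b)$ for the position of $b$ in $P(a)$, the best position being $1$.

Let $t=\lceil (n\log^2 n)^{1/3}\rceil$. For each person $a$, list the stable partners of $a$ in order of preference. Starting from the top, cut this list into groups of exactly $t$ persons, leaving a remainder of fewer than $t$. We choose a set $R\subseteq M\cup W$ of \emph{landmarks} that meets every group, by repeatedly taking a person who lies in the largest number of groups not yet met. There are at most $2n^2$ groups, and each choice meets at least a fraction $t/(2n)$ of the remaining ones. Hence
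\begin{equation}\label{eq:R}
|R|=O\bigl((n/t)\log n\bigr).
\end{equation}
The groups have total size at most $2n^2$, so with a counter for each person this takes $O(n^2)$ time.

For any two persons $a,b$ on opposite sides, consider the stable partners of $a$ who come strictly after $b$ in $P(a)$. Let $\rho(a,b)$ be the first landmark among them, if there is one. Let $\Near(a,b)$ consist of those up to and including $\rho(a,b)$, or of all of them if $\rho(a,b)$ is undefined. Any $2t-1$ consecutive stable partners include a whole group, so $|\Near(a,b)|<2t$. One backward scan of each list gives all values $\rho(a,b)$ and the endpoints of all segments $\Near(a,b)$. By Fact~\ref{f:pairs}, the whole preparation takes $O(n^2)$ time.

The next lemma is the key to the algorithm. Its conditions (C2) and (C4) depend only on the partners of the landmarks, and (C3) involves only $O(t)$ possible partners for each $(a,b)$.

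\begin{lemma}\label{lem:key}
A matching $\nu$ is unstable if and only if at least one of the following holds.
\begin{enumerate}[label=\textup{(C\arabic*)},leftmargin=*]
\item $\nu$ contains a pair that is not a stable pair.
\item Two landmarks form a blocking pair for $\nu$.
\item For some persons $a,b$, we have $\nu[a]\in\Near(a,b)$, and $b$ prefers $a$ to $\nu[b]$.
\item For some man $x$ and woman $v$, both $r=\rho(x,v)$ and $s=\rho(v,x)$ are defined, $r$ prefers $\nu[r]$ to $x$, and $s$ prefers $\nu[s]$ to $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each of (C1) and (C2) implies instability, and in (C3) the pair $\{a,b\}$ blocks $\nu$. Suppose that (C4) holds and $\nu$ is stable. Since $x$ and $r$ are stable partners, Fact~\ref{f:opp} shows that $x$ prefers $r$ to $\nu[x]$. He prefers $v$ to $r$, and hence to $\nu[x]$. In the same way $v$ prefers $x$ to $\nu[v]$, which contradicts stability.

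Conversely, suppose that $\nu$ is unstable and that (C1)--(C3) all fail. Let $\{a,b\}$ be any blocking pair. Then $\nu[a]$ is a stable partner of $a$ who comes after $b$ in $P(a)$ and is not in $\Near(a,b)$. Therefore
\begin{equation}\label{eq:far}
\rho(a,b)\text{ is defined, and $a$ prefers $\rho(a,b)$ to $\nu[a]$.}
\end{equation}
The same holds with $a$ and $b$ exchanged.

We claim that the blocking pair can be chosen so that neither $\{a,\rho(a,b)\}$ nor $\{b,\rho(b,a)\}$ blocks $\nu$. If no blocking pair contains a landmark, any choice will do. Otherwise, take a person $a$ who forms a blocking pair with some landmark, and let $b$ be the last such landmark in $P(a)$. Then $\{a,\rho(a,b)\}$ does not block, by the choice of $b$. The pair $\{b,\rho(b,a)\}$ consists of two landmarks, so it does not block either. This proves the claim.

For this choice, \eqref{eq:far} forces $\rho(a,b)$ to prefer his or her partner to $a$. Likewise $\rho(b,a)$ prefers his or her partner to $b$. This is (C4).
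\end{proof}

\begin{lemma}\label{lem:batch}
Let $\nu_1,\dots,\nu_k$, with $k\le n$, be matchings such that each set $\{j:\nu_j[x]=v\}$ is a union of at most two intervals. Then the $P$-stable ones among them can be found in $O(n^{7/3}\log^{2/3}n)$ time.
\end{lemma}

\begin{proof}
One scan of the matchings finds all the intervals in $O(n^2)$ time. We evaluate each condition of Lemma~\ref{lem:key} for all $j$. Direct inspection takes $O(kn)$ time for (C1) and $O(k|R|^2)$ time for (C2).

For (C3), we compute for every person $b$ the array
\[
A_b[j]=\min\{\rk_b(a) : \nu_j[a]\in\Near(a,b)\}\qquad(1\le j\le k),
\]
where $\min\emptyset=\infty$. Condition (C3) holds for $\nu_j$ if and only if $A_b[j]<\rk_b(\nu_j[b])$ for some $b$. For each $a$ and each $c\in\Near(a,b)$, the value $\rk_b(a)$ enters the minimum on the at most two intervals where $\nu_j[a]=c$. Write each interval as the union of two, possibly overlapping, intervals whose length is a power of two. Record the value at both, keeping only the smallest value recorded at each such interval. This takes $O(1)$ time. At the end, going from longer intervals to shorter ones, pass each record on to the two halves of its interval. The intervals of length one then hold $A_b$. The time is $O(nt+n\log n)$ for each $b$.

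For (C4), we compute for each woman $r\in R$, each man $s\in R$ and $1\le i\le n$ the number
\[
B_{r,s}[i]=\max\{\rk_s(v) : (x,v)\in M\times W,\ \rho(x,v)=r,\ \rho(v,x)=s,\ \rk_r(x)>i\},
\]
where $\max\emptyset=0$. Each pair $(x,v)$ is relevant to at most one table $B_{r,s}$. So we obtain all tables in $O(n^2+n|R|^2)$ time, by distributing the pairs and taking suffix maxima. Condition (C4) holds for $\nu_j$ if and only if
\[
B_{r,s}\bigl[\rk_r(\nu_j[r])\bigr]>\rk_s(\nu_j[s])
\]
for some $r,s$. Checking this for all $j$ takes $O(k|R|^2)$ time.

By \eqref{eq:R}, the total is $O(n^2t+n^2\log n+n^3t^{-2}\log^2n)=O(n^{7/3}\log^{2/3}n)$.
\end{proof}

\begin{algorithm}[ht]
\KwIn{A true strategy $P$ and a stated strategy $Q$.}
\KwOut{All safe pairs.}
Compute $\mu_Q$\;
\ForEach{$w\in W$}{
obtain $\nu_1,\dots,\nu_k$ from Algorithm~\ref{alg:list}\;
determine which of them are $P$-stable\;
output $(w,\nu_j[w])$ for each $P$-stable $\nu_j$ with $\rk_w(\nu_j[w])<\rk_w(\mu_Q[w])$\;}
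\caption{Listing the safe pairs}
\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} solves Problems 1 and 2 deterministically in $O(n^{10/3}\log^{2/3}n)$ time. If the men are truthful, it can be implemented in $O(n^3\log n)$ time. Within these bounds it also finds a manipulating list and the resulting matching for every safe pair.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:list}, every outcome for every woman is examined, together with a list that produces it. So the output is correct. The same theorem shows that Lemma~\ref{lem:batch} applies to the outcomes for each woman, which gives the first bound.

If the men are truthful, then the men whom $v$ has rejected in $S(\nu)$ are exactly those who truly prefer her to their partners. Hence $\nu$ is $P$-stable if and only if every woman truly prefers her partner to all men she has rejected. In Algorithm~\ref{alg:list}, keep the rejected men of each woman $v$, including $w$, in a second search tree ordered by $P(v)$. Each step still takes $O(\log n)$ time, and each outcome is tested in $O(n\log n)$ time when it is found. This is $O(n^2\log n)$ time per woman.
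\end{proof}

\section{Lower bounds}

Both reductions use one construction. A \emph{switch system} consists of equally large sets $X$ of men and $Y$ of women, a subset $Y_0\subseteq Y$, and \emph{levels} $\ell=1,\dots,L$. Level $\ell$ has two perfect matchings $\pi^0_\ell,\pi^1_\ell$ between $X$ and $Y$, and a set $E_\ell\subseteq X\times Y$ of \emph{links}. These $3L$ sets of pairs must be pairwise disjoint. The cycles of $\pi_\ell^0\cup\pi_\ell^1$ are the \emph{switches} of level $\ell$. We regard $(x,v)\in E_\ell$ as an arc from the switch of $x$ to the switch of $v$, and require that these arcs form an acyclic digraph at each level. Each link is declared either \emph{live} or \emph{idle}.

To turn the system into a strategy $Q$, add a man $d$ and a woman $z$. For each level add men $\kappa_\ell,\kappa'_\ell$ and women $u_\ell,u'_\ell$. Thus $n=|X|+2L+1$. The list of $x\in X$ consists of the blocks
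\[
\pi^0_\ell[x],\quad \{v:(x,v)\in E_\ell\},\quad u_\ell,\quad \pi^1_\ell[x]
\qquad\text{for }\ell=1,2,\dots,L,
\]
and the list of $v\in Y$ consists of the blocks
\[
\pi^1_\ell[v],\quad \{x:(x,v)\in E_\ell\text{ is live}\},\quad \pi^0_\ell[v],\quad \kappa_\ell
\qquad\text{for }\ell=L,L-1,\dots,1.
\]
The other lists are
\[
\begin{array}{lll}
\kappa_\ell:\ u_\ell,\ Y,\ u'_\ell \qquad& \kappa'_\ell:\ u'_\ell,\ u_\ell\qquad & d:\ Y_0,\ z\\[2pt]
u_\ell:\ \kappa'_\ell,\ X,\ \kappa_\ell & u'_\ell:\ \kappa_\ell,\ \kappa'_\ell & z:\ d.
\end{array}
\]
Sets are written out in a fixed order. Each list is completed by a \emph{tail} that contains the missing persons in a fixed order. The construction takes $O(n^2)$ time.

Let $C$ be a set of switches of level $\ell$. Call these switches and their members \emph{on}, and the other switches of this level and their members \emph{off}. The matching $\nu_{\ell,C}$ uses $\pi_\ell^1$ on the switches that are on and $\pi^0_\ell$ on the others. It also contains $(d,z)$, the pairs $(\kappa_h,u'_h),(\kappa'_h,u_h)$ for $h\le\ell$, and the pairs $(\kappa_h,u_h),(\kappa'_h,u'_h)$ for $h>\ell$.

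\begin{lemma}\label{lem:switch}
The strategy $Q$ of a switch system has the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\mu_Q$ matches $d$ with $z$ and gives every other man his first choice. For a woman outside $Y_0$, the only outcome is $\mu_Q$.
\item $\nu_{\ell,C}$ is $Q$-stable if and only if no live link of level $\ell$ leaves $C$.
\item Let $w\in Y_0$ belong to the switch $\gamma$ of level $\ell$. Let $C$ consist of $\gamma$ and all switches reachable from it by live links of that level. Then $\nu_{\ell,C}$ is an outcome for $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first choices of the men other than $d$ are distinct, and they cover all women but $z$. The man $d$ is rejected by each woman of $Y_0$, in whose tail he lies, and is then accepted by $z$. A woman outside $Y_0$ receives a single proposal, so her list is never consulted.

(b) Let $\nu=\nu_{\ell,C}$. Nobody's partner lies in his or her tail. Reading the men's lists, we find the following rejections in $S(\nu)$.
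\begin{itemize}
\item The women $z$ and $u_h,u'_h$ with $h>\ell$ have rejected nobody.
\item For $h\le\ell$, the woman $u'_h$ has rejected only $\kappa'_h$. The woman $u_h$ has rejected $\kappa_h$, together with all of $X$ if $h<\ell$, or with the men who are on if $h=\ell$. Both women hold their first choices.
\item A woman $v\in Y$ has rejected nobody who precedes her block $\ell$. Within that block she has rejected $\kappa_\ell$, the man $\pi^0_\ell[v]$ if she is on, those men with a live link to her who are on, and nobody else.
\end{itemize}
A pair $(x,v)$ blocks $\nu$ exactly when $v$ has rejected $x$ in $S(\nu)$ and prefers him to her partner. By the above, this happens exactly when $(x,v)\in E_\ell$ is live, $x$ is on and $v$ is off.

(c) By (b), $\nu=\nu_{\ell,C}$ is $Q$-stable, so $S(\nu)$ is consistent. Let $m=\nu[w]$. We show that in the process $(Q,\{w\})$, the path from each man in $H(S(\nu))$ ends. The men $m$, $d$ and $\kappa_h,\kappa'_h$ with $h>\ell$ have no outgoing arc.

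Let $x\ne m$ be a man who is on, and let $v=\nu[x]$. If some man who is on has a live link of level $\ell$ to $v$, then the arc from $x$ leads to such a man. His switch is earlier than that of $x$ in a topological order. Otherwise the arc leads to $\pi^0_\ell[v]$, the next man around the switch of $x$. In $\gamma$ only the second case occurs, by acyclicity, so a path in $\gamma$ reaches $m$. Every other switch of $C$ is entered by a live link from $C$, so a path leaves it within one tour, for an earlier switch of $C$. Hence the path from every man who is on ends at $m$.

For $h\le \ell$, the path from $\kappa_h$ goes to $\kappa'_h$ and then to a man of $X$, who is on if $h=\ell$. The arc from a man who is off goes to $\kappa_\ell$. So all these paths end at $m$ as well.

By Lemma~\ref{lem:reach}, $S(\nu)$ is a node of $\T$. In it $w$ has rejected $d$, who is a root other than $m$. Lemma~\ref{lem:outcome} completes the proof.
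\end{proof}

Graphs below are undirected and have no loops.

\begin{theorem}\label{thm:tri}
From an $N$-vertex graph $G$ one can construct, in $O(N^2)$ time, strategies $P$ and $Q$ with $n=8N+3$ such that the men are truthful, $\mu_Q=\mu_P$, and a safe pair exists if and only if $G$ has a triangle. Hence, under the combinatorial $k$-clique hypothesis, no combinatorial algorithm solves Problem 1 with truthful men in $O(n^{3-\varepsilon})$ time, for any $\varepsilon>0$.
\end{theorem}

\begin{proof}
Use one level. For each vertex $a$ and each $i\in\{0,1,2,3\}$, take a switch $a_i$ with two men and two women. For each ordered pair $(a,b)$ of adjacent vertices and each $i\le2$, add a live link from $a_i$ to $b_{i+1}$. For each $a$, add an idle link from $a_0$ to $a_3$. Each link uses any one man of its first switch and any one woman of its second. Let $Y_0$ consist of the women in the switches $a_0$. Let $Q$ be the strategy of this system, and let $P$ be the strategy of the same system with all links live. The men have the same lists in both, and $\mu_P=\mu_Q$ by Lemma~\ref{lem:switch}(a).

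Only a woman $w$ in some switch $a_0$ can change the outcome. No link enters $a_0$, so $P(w)$ begins with $\pi^1_1[w]$ followed by $\pi^0_1[w]=\mu_Q[w]$. Thus $\pi^1_1[w]$ is her only possible improvement. By Lemmas~\ref{lem:switch}(c) and~\ref{lem:outcome}, the unique outcome that gives her this man is $\nu_{1,C}$, where $C$ consists of $a_0$ and the switches reachable from it by links that are live in $Q$. By Lemma~\ref{lem:switch}(b) applied to $P$, this outcome is $P$-stable if and only if $a_3\in C$. That is the case exactly when $G$ has a closed walk of length three through $a$, which is a triangle.
\end{proof}

The second reduction uses many levels, and it lets the men order them differently in $P$ and in $Q$. This allows one pair $(x,v)$ to perform the same test at many levels.

\begin{theorem}\label{thm:clique}
Detecting a $10$-clique in an $N$-vertex graph $G$ reduces, in $O(N^6)$ time, to one instance of Problem 2 with $n=O(N^3)$. Hence, under the combinatorial $k$-clique hypothesis, no combinatorial algorithm solves Problem 2 for arbitrary $P$ and $Q$ in $O(n^{10/3-\varepsilon})$ time, for any $\varepsilon>0$.
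\end{theorem}

\begin{proof}
After adding an isolated vertex if necessary, we may assume that $N$ is odd. Identify the vertices with $\Z_N=\{0,\dots,N-1\}$. We assign to each $6$-tuple of vertices a pair $(w,m)$, which will be safe if and only if the common neighbourhood of the six vertices contains no $4$-clique.

\medskip\noindent\emph{The stated strategy.}
There are $L=N^3$ levels $\ell=(\lambda,\sigma)$, ordered lexicographically, where $\lambda=(\lambda_1,\lambda_2)\in\Z_N^2$ and $\sigma\in\Z_N$. The sets $X$ and $Y$ are divided into six \emph{parts} $p=0,\dots,5$, each with $2N^3$ men $x_p(\cdot,\cdot)$ and $2N^3$ women $y_p(\cdot,\cdot)$. So $n=14N^3+1$. For $\beta\in\{0,1\}$, the matching $\pi_\ell^\beta$ pairs
\[
\begin{array}{lll}
x_p(g,i)\ \text{ with }\ y_p(g+\ell,\ i+\beta) & \text{for } p\le3, & g\in\Z_N^3,\ i\in\Z_2,\\[2pt]
x_p(c,i)\ \text{ with }\ y_p(c+\lambda,\ i+2\sigma+\beta)\quad & \text{for } p\in\{4,5\},\quad & c\in\Z_N^2,\ i\in\Z_{2N}.
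\end{array}
\]
A matched pair determines $\ell$ and $\beta$, so these matchings are disjoint. At level $\ell$, the men $x_p(g,\cdot)$ and the women $y_p(g+\ell,\cdot)$ form one switch $\gamma_p(g)$. Likewise, the men $x_p(c,\cdot)$ and the women $y_p(c+\lambda,\cdot)$ form one switch $\gamma_p(c)$, since $1$ generates $\Z_{2N}$. Level $\ell$ has the following links, all live.
\begin{enumerate}[label=(\arabic*)]
\item For $g=(g_1,g_2,g_3)\in\Z_N^3$ and $p\in\{1,2,3\}$, the link
$\bigl(x_0(g,0),\,y_p((2\lambda,g_p+\sigma),0)\bigr)$. It goes from $\gamma_0(g)$ to $\gamma_p((\lambda,g_p))$.
\item For $p\in\{1,2,3\}$, $q\in\{4,5\}$, $\alpha\in\Z_N$ and $c\in\Z_N^2$, the link
$\bigl(x_p((\lambda,\alpha),0),\,y_q(c+\lambda,2\sigma)\bigr)$, provided that some entry of $c$ fails to be adjacent in $G$ to at least one of $\lambda_1,\lambda_2,\sigma,\alpha$. It goes from $\gamma_p((\lambda,\alpha))$ to $\gamma_q(c)$.
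\end{enumerate}
Links go from lower to higher parts, so they are acyclic and belong to none of the matchings. A link also determines its level. In (1) the man gives $g$, and the woman then gives $\sigma$ and, as $N$ is odd, $\lambda$. In (2) the man gives $\lambda$ and the woman gives $\sigma$. So we have a switch system. Let $Y_0=Y$, and let $Q$ be its strategy.

\medskip\noindent\emph{The true strategy.}
In each part, put the $2L$ matchings in a linear order, divided into consecutive \emph{sections}. In parts $0$ to $3$, the sections are the levels in increasing order, with $\pi^0_\ell$ before $\pi_\ell^1$. In parts $4$ and $5$, a section consists of the $2N$ matchings with a given $\lambda$, and the sections come in increasing order of $\lambda$. The first half of such a section consists of the matchings with $\beta=1$ in part $4$, and of those with $\beta=0$ in part $5$. Each half is ordered by $\sigma$. In $P$, each man of $X$ lists his $2L$ partners in the order of his part, and each woman of $Y$ lists hers in the reverse order.

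Next, for every $\lambda\in\Z_N^2$ and all $c,c'\in\Z_N^2$ whose four entries form a $4$-clique, create the \emph{test pair}
\[
\bigl(x_4(c,2\lambda_1),\ y_5(c'+\lambda,2\lambda_2)\bigr).
\]
Insert each of its members into the list of the other, between the two halves of section $\lambda$. The pair determines $\lambda$, $c$ and $c'$, so nobody is inserted twice into the same list. The remaining persons have their lists from $Q$, with the sets $X$, $Y$ and $Y_0$ moved into the tails. All lists are again completed by tails. Both strategies are built in $O(N^6)$ time.

\medskip\noindent\emph{Correctness.}
Fix a $6$-tuple $K=(\lambda_1,\lambda_2,\sigma,g_1,g_2,g_3)$. Let $\ell=(\lambda,\sigma)$, $m=x_0(g,0)$ and $w=\pi_\ell^1[m]$. By Lemmas~\ref{lem:switch}(c) and~\ref{lem:outcome}, the unique outcome for $w$ that gives her $m$ is $\nu=\nu_{\ell,C}$, where $C$ consists of $\gamma_0(g)$ and the switches reachable from it. By the choice of links, for $q\in\{4,5\}$,
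\begin{equation}\label{eq:off}
\gamma_q(c)\text{ is off}\iff\text{both entries of $c$ are adjacent to all entries of $K$.}
\end{equation}
By Lemma~\ref{lem:switch}(a), $\mu_Q[w]$ is the last man of part $0$ in $P(w)$, so $w$ truly prefers $m$ to him. Thus $(w,m)$ is safe if and only if $\nu$ is $P$-stable.

We look for $P$-blocking pairs. Nobody's partner lies in a tail, so a blocking pair is a pair among $\kappa_h,\kappa'_h,u_h,u'_h$ for some $h$, a pair within one part, or a test pair. A pair of the first kind does not block, because either both men or both women of that quadruple have their first choices.

In each part, all pairs of $\nu$ come from one section, which we call the current section. A pair from an earlier section does not block, because the woman prefers her partner. A pair from a later section does not block, because the man prefers his. The members of a pair from the current section lie in the same switch of level $\ell$. So $\nu$ matches both of them according to the same $\pi_\ell^\beta$. They order the matchings oppositely, and hence they do not block.

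Finally, consider the test pair given by $\lambda'$, $c$ and $c'$. If $\lambda'\ne\lambda$, it lies in an earlier or a later section and does not block, as before. If $\lambda'=\lambda$, its man belongs to $\gamma_4(c)$ and its woman to $\gamma_5(c')$. In both of their lists, the half of the section with $\beta=1$ comes before the inserted persons, and the half with $\beta=0$ comes after them. So the pair blocks if and only if both switches are off.

By \eqref{eq:off}, $(w,m)$ is therefore unsafe exactly when the common neighbourhood of the entries of $K$ contains a $4$-clique. So $G$ has a $10$-clique if and only if, for some $K$ whose entries form a $6$-clique, the pair $(w,m)$ is missing from the output of Problem 2. This can be checked in $O(N^6)$ time. An $O(n^{10/3-\varepsilon})$-time algorithm for Problem 2 would thus detect $10$-cliques in $O(N^6+N^{10-3\varepsilon})$ time.
\end{proof}

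\end{document}
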